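# Fully Observed Bayesian Networks Can Hide Their Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that the likelihood of a sparse Bayesian network cannot be learned efficiently from samples, even when no variable is hidden and the hypothesis may be any circuit. We consider binary networks on $n$ variables with at most two parents per variable, and assume the hardness of learning with errors and the existence of indistinguishability obfuscation. We prove three results. (1) No polynomial-time algorithm estimates the entropy of such a network to within $n^{1-\epsilon}$, even when given a skeleton of maximum degree three. (2) None finds a density within KL divergence $n^{1-\epsilon}$, and learning in total variation is hard even if the density need not be normalized. (3) Every efficiently computable function has a chain of thought that makes it easy to learn when the order of the steps is known, but otherwise reveals nothing beyond the final answers.

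## 1 Introduction

Bayesian networks (Pearl, 1988) describe a high-dimensional distribution as a sequence of simple steps, each of which draws one variable given a few earlier ones. Like other generative models, they are fitted and compared by their log-likelihood on data. The smallest expected log-loss that any model can achieve is the entropy of the source. Two basic tasks are therefore to estimate this number and to find a density that nearly attains it.

When every variable has a bounded number of parents, both tasks need only polynomially many samples (Canonne et al., 2017; Brustle et al., 2020). They can be solved in polynomial time if the order of the steps is known (Teyssier & Koller, 2005), if each variable has one parent (Chow & Liu, 1968), or if the undirected skeleton is known and chordal (Bhattacharyya et al., 2024).

For general sparse networks, however, the complexity of these tasks has remained open. The classical NP-hardness results concern the search for an optimal graph and, as Choo et al. (2024) point out, do not rule out learning the distribution. The usual lower bounds against arbitrary densities rely on hidden variables (Kearns et al., 1994). Fully observed networks resist such arguments. A network with two parents per variable is determined by its three-variable marginals, which excludes statistical query lower bounds. It also has the largest entropy among all distributions with those marginals, so it cannot imitate a more random source in the way a pseudorandom generator does.

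In this paper, we show that both tasks are intractable under two cryptographic assumptions. We construct two random ensembles of networks whose samples look alike, although the networks run their steps in different orders and toss different numbers of coins. This gives the following results.

- The entropy of a network of in-degree two cannot be estimated to within $n^{1-\epsilon}$ in polynomial time, even with a known skeleton of degree three (Theorem 1). The in-degree and the exponent are both optimal.
- No efficient density estimator guarantees KL divergence $n^{1-\epsilon}$, although the uniform distribution always achieves $n$. Energy-based models, which need not support sampling or normalization, cannot learn these networks either (Theorem 3).
- For every target function, there is a complete step-by-step trace which, with its order withheld, can be simulated from input–output pairs alone (Theorem 4).

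These are worst-case results, and the hard networks have deterministic or nearly deterministic tables.

### 1.1 Related Works

**Hardness of structure learning.** Finding a best-scoring network is NP-hard (Chickering, 1996), and Dasgupta (1999) proves hardness of approximation for polytrees. In these results the data need not come from the model class. Chickering et al. (2004) and Bhattacharyya et al. (2025) show that it is hard to find an exact representation with few parameters, the latter even when one is promised to exist. Neither result prevents an algorithm from estimating the entropy or returning a larger model.

**Entropy and density estimation.** Kearns et al. (1994) introduced learning with an evaluator and proved lower bounds for circuits whose inputs are hidden. Comparing the entropies of such distributions is complete for statistical zero knowledge (Goldreich & Vadhan, 1999). Closest to our setting, Bhattacharyya et al. (2021) prove hardness of evaluating the *marginals* of a network of in-degree two. We treat the joint distribution, whose density is trivial to evaluate once the network is known. On the positive side, Abbeel et al. (2006) efficiently learn unnormalized densities for bounded-degree models whose conditional probabilities are bounded away from zero.

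**Order and chain of thought.** Intermediate steps supplied in causal order make hard functions learnable, because each step can be fitted separately (Wies et al., 2023; Kim & Suzuki, 2025; Joshi et al., 2025). Kim et al. (2025) and Arnon et al. (2026) show that particular generation orders can be computationally unfavorable, and Yang et al. (2026) propose to learn the order from data. In our instances a favorable order exists, but no efficient learner can benefit from it.

**Cryptographic tools.** Our signatures use the trapdoors of Agrawal et al. (2010) and Micciancio & Peikert (2012), with the sampler of Lyubashevsky & Wichs (2015). We also use lossy matrices (Goldwasser et al., 2010) and dual-mode encryption (Peikert et al., 2008). Programs that run only on authorized inputs appear in Goldwasser et al. (2013). Our analysis of them, which switches to a key under which unwanted signatures do not exist, follows Boneh & Zhandry (2014) and Koppula et al. (2015). Theorem 4 hides outputs in a pseudorandom pad, as in De Caro et al. (2013).

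## 2 Problem Setup

**Notation.** Logarithms are in base two, $H$ is Shannon entropy, and $\mathbf 1$ is the all-ones vector. Intervals such as $[0,B)$ are sets of integers. The security parameter $\lambda$ ranges over sufficiently large powers of two. We write $\xi\approx_\eta\xi'$ if every family of polynomial-size circuits distinguishes $\xi$ from $\xi'$ with advantage at most $\eta+\lambda^{-\omega(1)}$.

### 2.1 The Estimation Problem

A distribution $P$ on $\{0,1\}^n$ is a *Bayesian network* on a directed acyclic graph if $P(x)=\prod_v P(x_v\mid x_{\mathrm{pa}(v)})$, where $\mathrm{pa}(v)$ is the set of parents of $v$. The *skeleton* is the underlying undirected graph. As usual in distribution learning, faithfulness is not required, so a table may ignore a parent. Algorithms receive the skeleton and independent samples of all $n$ variables.

If $P$ has in-degree at most two, the chain rule gives

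$$H(P)=\min_{\mathcal G}\ \sum_{v}H\big(x_v\mid x_{\mathrm{pa}_{\mathcal G}(v)}\big),\tag{1}$$

where $\mathcal G$ ranges over acyclic graphs of in-degree at most two. Each summand involves three bits and is easy to estimate. Given a topological order, the summands can also be minimized separately.

We call a network of in-degree at most two a *circuit network* if each root is a fair coin or a constant, and every other variable is a copy of one parent or the AND or XOR of its two parents. A circuit network is uniform on its support, and its entropy is its number of coins.

### 2.2 Cryptographic Assumptions

If $\mathsf P=\mathsf{NP}$, the minimum in (1) can be computed efficiently, so some assumption is necessary. All our theorems assume the following two.

**Learning with errors (LWE).** Let $d,m,q$ be polynomially bounded in $\lambda$, with $q$ a power of two. Draw $A_0\in\mathbb Z_q^{\lambda\times m}$ and $S\in\mathbb Z_q^{d\times\lambda}$ uniformly. Let $E$ have independent discrete Gaussian entries of width $2\sqrt\lambda$, conditioned to lie in $[-\lambda,\lambda]$. Then $(A_0,SA_0+E)\approx_0$ a uniform pair of matrices.

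This assumption follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017). It implies that pseudorandom functions exist (Goldreich et al., 1986; Håstad et al., 1999).

**Indistinguishability obfuscation.** There is a randomized polynomial-time algorithm $\mathcal O$ that maps each circuit to a circuit computing the same function, such that $\mathcal O(\Pi)\approx_0\mathcal O(\Pi')$ whenever $\Pi,\Pi'$ have the same polynomial size and compute the same function (Barak et al., 2012).

Jain et al. (2021) construct such an algorithm from the subexponential hardness of well-studied problems.

## 3 Main Results

### 3.1 Hardness of Entropy Estimation

**Theorem 1** (hardness of entropy estimation). *Fix $\epsilon,\delta>0$. No polynomial-time algorithm has the following guarantee: for every circuit network $P$ on $n$ variables with a skeleton of maximum degree three, it outputs $\hat H$ such that $|\hat H-H(P)|\le n^{1-\epsilon}$ with probability at least $\delta$.*

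Error $n$ is trivial, and for in-degree one the minimum in (1) is a spanning tree problem. By (1), the theorem also shows that the *value* of the optimal likelihood score is hard to approximate when the model is correctly specified.

The result extends to strictly positive networks. Against an algorithm using $n^a$ samples, flip the output of each table with probability $n^{-a-3}$. This changes the law of the sample by $o(1)$ and the entropy by $O(1)$.

Theorem 1 follows by taking independent copies of the networks below.

**Proposition 2.** *There is a constant $C$ such that for every integer $c\ge1$ there are a number $h=h(\lambda,c)$ and efficiently samplable ensembles $\mathcal D_0,\mathcal D_1$ of circuit networks, on $\lambda^C$ variables and of maximum degree three, with the following properties.*

1. *Every network in $\mathcal D_b$ has entropy $h+b\lambda$.*
2. *If $\xi_b$ consists of the skeleton and $N$ samples of a network drawn from $\mathcal D_b$, then $\xi_0\approx_\eta\xi_1$ with $\eta=6N^2\lambda^{-c}$.*

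Since $C$ does not depend on $c$, the number of samples may be any polynomial in the size of the network.

*Sketch of proof.* A sample records a string $\bar K$, a commitment $\bar T$ to it with randomness $\bar Z$, and a signature $\sigma$ on $\bar T$ under a random tag. It also records a run of an obfuscated program that checks $\sigma$ and outputs $\bar K$. The two ensembles generate this record in different orders:

$$\mathcal D_0:\ \ \bar T\to\sigma\to\bar K\to\bar Z,\qquad\qquad \mathcal D_1:\ \ (\bar Z,\bar K)\to\bar T\to\sigma .$$

In $\mathcal D_0$, the program outputs a pseudorandom function of the tag, and the commitment is then opened to that value. In $\mathcal D_1$, the string $\bar K$ consists of $\lambda$ fresh coins, and the program merely decrypts it from $\bar T$. With one signature per tag, the two programs cannot be told apart.

Signing and opening both require a secret matrix, yet every intermediate value is observed. We therefore include a short list of candidates for each intermediate value. The secret decides only which candidate is computed first, and the others are filled in later. The full proof is given in Appendix A. ∎

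### 3.2 Hardness of Density Estimation

We next let the learner output any circuit computing a function $\psi:\{0,1\}^n\to\mathbb Q_{\ge0}$. It need not provide a way to sample from $\psi$.

**Theorem 3** (hardness of density estimation). *Fix $\epsilon,\gamma,\delta>0$. For each of the following goals, no polynomial-time algorithm achieves it with probability at least $\delta$ on all networks $P$ of in-degree two and maximum degree three.*

1. *The function $\psi$ is a probability mass function and $\mathrm{KL}(P\|\psi)\le n^{1-\epsilon}$.*
2. *The function $\psi$ is a probability mass function and $\mathrm{TV}(P,\psi)\le1-\gamma$.*
3. *The distribution $Q=\psi/\sum_x\psi(x)$ satisfies $\mathrm{TV}(P,Q)\le\frac12-\gamma$.*

Parts (1) and (2) cover autoregressive models in any order and Bayesian networks of any polynomial size. In particular, the guarantee of Bhattacharyya et al. (2024) for chordal skeletons cannot be extended to all skeletons of degree three. Part (3) shows that the positivity condition of Abbeel et al. (2006) cannot be dropped.

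*Sketch of proof.* Every sample $x$ of a circuit network satisfies $-\log P(x)=H(P)$, so evaluating a good density on one held-out sample estimates the entropy. For (3), we mix $P$ with a point mass and evaluate a ratio, which cancels the normalizing constant. See Appendix B. ∎

### 3.3 Chain of Thought without Its Order

A *reasoner* is a circuit network in which some roots are replaced by the bits of a prompt $x$ and one variable is designated as the answer. Its *trace* lists the values of all variables. The variables have fixed names, which need not reflect the order of computation. Its *layout* consists of the skeleton and the names of the prompt and answer variables.

**Theorem 4** (unordered traces can be simulated). *There is a constant $C$ such that for every integer $c\ge1$ there are randomized polynomial-time algorithms $\mathsf{Compile}$ and $\mathsf{Sim}$ as follows. For every circuit $f:\{0,1\}^\lambda\to\{0,1\}$ of size at most $\lambda^2$, $\mathsf{Compile}(f)$ is a reasoner with at most $\lambda^C$ variables whose answer is always $f(x)$. Moreover:*

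1. *Given the layout and a topological order, $f$ can be PAC learned from traces in polynomial time, under any distribution of prompts.*
2. *For any prompts $x^1,\dots,x^N$ and $\eta=6N^2\lambda^{-c}$,*
$$(\text{layout},\ \text{traces on }x^1,\dots,x^N)\ \approx_\eta\ \mathsf{Sim}\big((x^i,f(x^i))_{i\le N}\big).$$

Any polynomial-size circuit meets the size condition after adding dummy inputs. Part (2) holds target by target: whatever an efficient learner extracts from these traces, it could have extracted from the labels.

*Sketch of proof.* The reasoner signs the prompt together with a random bit, then runs an obfuscated program that evaluates $f$ on signed inputs. The simulator encrypts each label in that bit and uses a program that decrypts it. See Appendix C. ∎

## 4 Conclusion

Under LWE and indistinguishability obfuscation, we have shown that the entropy and the density of a fully observed Bayesian network admit essentially no efficient worst-case approximation, already with two parents per variable. The only information withheld from the learner is the order of the variables. It remains open whether obfuscation can be removed, and whether entropy estimation stays hard when all conditional probabilities are bounded below by a constant.

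# Appendix

## A Proof of Theorem 1

Fix $c\ge1$ and set

$$M=\lambda^c,\quad B=\lambda^{3c+3},\quad q=2^\kappa=\lambda^{6c+14},\quad d=8\lambda,\quad \ell=d\kappa,\quad m=2\ell,\quad \beta=6\lambda\ell^2B.$$

Since $\kappa=O(\log\lambda)$, for large $\lambda$ we have

$$\kappa\le\lambda,\qquad m\ell/B\le M^{-3},\qquad 2\beta+1\le\sqrt q.\tag{2}$$

By the first inequality, the sizes of our keys, programs and networks are bounded by polynomials in $\lambda$ that do not depend on $c$.

Let $G\in\mathbb Z_q^{d\times\ell}$ be block diagonal with blocks $(1,2,\dots,2^{\kappa-1})$. It maps $\{0,1\}^\ell$ bijectively onto $\mathbb Z_q^d$, and its inverse is the binary expansion, written $\mathrm{bits}(\cdot)$.

We use the leftover hash lemma (Håstad et al., 1999) in the following form. If $A\in\mathbb Z_q^{d'\times m}$ and $W\in\{0,1\}^{m\times\ell'}$ are uniform, with $d'\le d$ and $\ell'\le\ell$, then $(A,AW)$ is within total variation $\ell\,2^{-\ell/2}$ of uniform. The lemma applies because distinct binary vectors differ by $\pm1$ in some coordinate, so their images under $A$ collide with probability $q^{-d'}$.

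**From rules to networks.** A *word* is a tuple of Boolean signals, and distinct words share no signals. Elements of $\mathbb Z_q$ are stored in $\kappa$-bit words. A *rule* $y\leftarrow\varphi(y_1,\dots,y_k)$ is a circuit of two-input AND and XOR gates. It reads the words $y_1,\dots,y_k$ and a constant signal $1$, has its own internal signals, and writes to the signals of $y$. Several rules may write to the same word, and rules may form cycles.

An assignment of values to the words determines the internal signals by evaluation. It is *consistent* if every rule holds as an equation. A set of words *generates* all words reachable from it by repeatedly applying a rule whose inputs have been reached.

**Lemma 5.** *From a system of rules one can efficiently compute a graph $\Gamma$ of maximum degree three, each vertex of which carries a signal, with the following property. For every set of seed words that generates all words, $\Gamma$ has an acyclic orientation of in-degree at most two such that:*

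1. *there is exactly one root for each seed signal and one for the constant, and these roots have degree at most one;*
2. *every other vertex is assigned a copy, AND or XOR operation that computes its value from its parents in every consistent assignment.*

*Proof.* Give each gate three *port* vertices, and join its output port to its two input ports. For a signal occurring at $p$ ports, add a path of $p+1$ vertices, and join each of these ports to its own path vertex, leaving the first path vertex without a port. All degrees are at most three.

Every signal can be reached gate by gate from the seeds and the constant. Call the gate that first reaches a signal *active*, and process the signals in the order in which they are reached.

For a seed signal or the constant, orient its path away from the first vertex. For any other signal, the input ports of its active gate copy their path vertices, and the output port applies the gate to them. The result is copied to the adjacent path vertex and then outward along the path.

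Finally, consider each inactive gate. All three ports copy their path vertices. Orient the two remaining edges from the output port to the input ports, which ignore this second parent. Every edge is now oriented from an earlier vertex to a later one, and every in-degree is at most two. ∎

Suppose that a random consistent assignment has independent seed signals, of which $h$ are fair coins and the rest are constant. By Lemma 5, the vertex values form a circuit network with skeleton $\Gamma$ and entropy $h$. Neither $\Gamma$ nor the map from assignments to vertex values depends on which words are the seeds.

**Hiding the order of a linear computation.**

**Lemma 6.** *Let $A\in\mathbb Z_q^{d'\times m}$ and $Y\in\mathbb Z_q^{d'\times\ell'}$, with $d'\le d$ and $\ell'\le\ell$. One can compute a system of rules $\mathcal R(A,Y)$ in time polynomial in $m$ and $\kappa$. For all $Z\in\mathbb Z_q^{m\times\ell'}$ and $K\in\{0,1\}^{\ell'}$, it has a consistent assignment, efficiently computable from $(A,Y,Z,K)$, in which designated words hold $Z$, $K$ and $T=AZ\mathbf 1-YK$. Moreover:*

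1. *The words $Z,K$ generate all words.*
2. *If $Y=AW$ with $W$ binary, then a set of words depending only on $W$ holds the entries of $R=Z-W\operatorname{diag}(K)$. These words generate $T$, and together with $K$ they generate $Z$.*

*Proof.* For $b\in\{0,1\}$, introduce words with values $Z^b_{ij}=Z_{ij}-bK_j$, so that $Z^0=Z$. Add the rules

$$Z^1_{ij}\leftarrow Z^0_{ij}-K_j,\qquad Z^0_{ij}\leftarrow Z^1_{ij}+K_j.\tag{3}$$

Fix a row index $p$ and a column index $j$. Let $a$ be row $p$ of $A$, let $z$ be column $j$ of $Z$, and let $y=Y_{pj}$. We accumulate $\langle a,z\rangle$ one binary digit of $a$ at a time.

Write each $s\in[1,m\kappa]$ as $s=gm+i$, with $0\le g<\kappa$ and $1\le i\le m$. Put $i(s)=i$, and let $\alpha_s$ be $2^g$ times binary digit $g$ of $a_i$. Define

$$\Sigma_s(z)=\sum_{s'\le s}\alpha_{s'}z_{i(s')},\qquad \mathcal C_s=\{0\}\cup\{(y\bmod2^g)+2^ge:\ 0\le e<2m\}\subseteq\mathbb Z_q,$$

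with $\Sigma_0=0$ and $\mathcal C_0=\{0\}$. Then $\Sigma_{m\kappa}(z)=\langle a,z\rangle$ and $y\in\mathcal C_{m\kappa}$.

For each $v\in\mathcal C_s$, introduce a word with value $L_{s,v}=\Sigma_s(z)-vK_j$. Add the rule $L_{0,0}\leftarrow0$ and, whenever the words involved exist, the rules

$$L_{s,\,v+b\alpha_s}\leftarrow L_{s-1,v}+\alpha_sZ^b_{i(s),j}\quad(b\in\{0,1\}),\tag{4}$$

$$L_{s,v}\leftarrow L_{s,0}-vK_j\quad(v\ne0).\tag{5}$$

Do this for all $p,j$. Then add a rule setting $T_p$ to the sum over $j$ of the corresponding words $L_{m\kappa,y}$. Substituting the stated values shows that every rule holds. The system has polynomial size because $|\mathcal C_s|\le2m+1$.

For part 1, rule (3) gives $Z^1$, and (4) with $v=b=0$ gives every $L_{s,0}$. Rule (5) gives the remaining $L_{s,v}$, and hence we reach $T$.

For part 2, take the words $Z^{W_{ij}}_{ij}$, and let $w$ be column $j$ of $W$. For $s=gm+i$, the integer $\Sigma_s(w)$ lies in $[0,2m\cdot2^g)$. It is congruent to $y$ modulo $2^g$, since $\langle a,w\rangle\equiv y\pmod q$ and all later terms are multiples of $2^g$. Hence $\Sigma_s(w)\in\mathcal C_s$. Applying (4) with $b=w_{i(s)}$ therefore generates $L_{s,\Sigma_s(w)}$ for each $s$ in turn, ending at $L_{m\kappa,y}$. This gives $T$. Once $K$ is available, (3) gives $Z$. ∎

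**Signing in public view.** A *tag* is an integer $t\in[0,M)$, and a *message* is a string $\mu\in\{0,1\}^{2\lambda\kappa}$. Identify the tags with distinct elements of $\mathbb F_{2^d}$. Let $\Theta_t\in\{0,1\}^{d\times d}$ be the matrix of multiplication by $t$. For $t\ne\tau$, the matrix $\Theta_t-\Theta_\tau$ has odd determinant and is therefore invertible modulo $q$.

Draw $A\in\mathbb Z_q^{d\times m}$, $V\in\mathbb Z_q^{d\times\ell}$, $U\in\mathbb Z_q^{d\times2\lambda\kappa}$, $u\in\mathbb Z_q^d$ and $W\in\{0,1\}^{m\times\ell}$ uniformly. Put $Y=AW$. The public key is $\mathsf{vk}=(A,Y,V,U,u)$.

A signature $\sigma=(Z,K,J)$ is *valid* for $(t,\mu)$ if $Z\in[0,B]^{m\times\ell}$, $K,J\in\{0,1\}^\ell$, and

$$AZ\mathbf 1+(G-Y)K+(V+\Theta_tG)J+U\mu=u.\tag{6}$$

To sign, draw $R\in[0,B)^{m\times\ell}$ and $J\in\{0,1\}^\ell$ uniformly, put $T=AR\mathbf 1$, compute

$$K\leftarrow\mathrm{bits}\big(u-U\mu-(V+\Theta_tG)J-T\big),\tag{7}$$

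and set $Z=R+W\operatorname{diag}(K)$. Then $T=AZ\mathbf 1-YK$, so (6) holds.

The *signing system* consists of $\mathcal R(A,Y)$, words for $t,\mu,J$, and rule (7). It depends only on $\mathsf{vk}$. By Lemma 6, the words $t,\mu,J,R$ generate $T$, then $K$, then $Z$, and then all its words.

**Switching the program.** For a circuit $f$, let $\Pi_f(t,\mu,\sigma)$ output $f(t,\mu)$ if $\sigma$ is valid for $(t,\mu)$, and zero otherwise. Every $f$ used below has size bounded by one fixed polynomial in $\lambda$, independent of $c$. We pad all the circuits $\Pi_f$ to a common size.

**Lemma 7.** *Let $f_0,f_1$ be circuits and $(\mu_t)_{t<M}$ messages with $f_0(t,\mu_t)=f_1(t,\mu_t)$ for all $t$. Draw a key and sign each $(t,\mu_t)$ to obtain $\sigma_t$. Then*

$$\big(\mathsf{vk},\mathcal O(\Pi_{f_0}),(\sigma_t)_t\big)\ \approx_{4/M}\ \big(\mathsf{vk},\mathcal O(\Pi_{f_1}),(\sigma_t)_t\big).$$

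*Proof.* For $0\le\tau\le M$, let $f^\tau$ use $f_1$ on tags below $\tau$ and $f_0$ on the rest. Obfuscation security identifies the two endpoints with $f_0$ and $f_1$. Fix $\tau<M$. To compare $f^\tau$ with $f^{\tau+1}$, we modify the law of the key and signatures in five steps. The obfuscation is computed from $\mathsf{vk}$ and the fixed circuit, so each step applies to either circuit.

*Step 1.* Set $V=-AW'-\Theta_\tau G$, for a uniform $W'\in\{0,1\}^{m\times\ell}$. The change is negligible by the leftover hash lemma.

*Step 2.* For each $t\ne\tau$, sign instead by drawing $R$ and $K$ uniformly and setting

$$J=\mathrm{bits}\Big((\Theta_t-\Theta_\tau)^{-1}\big(u-U\mu_t-(G-Y)K-AR\mathbf 1\big)\Big),\qquad Z=R+W'\operatorname{diag}(J).$$

For a fixed key, the old signature is uniform on the solutions of (6) with $Z-W\operatorname{diag}(K)\in[0,B)^{m\times\ell}$. The new one is uniform on the solutions with $Z-W'\operatorname{diag}(J)\in[0,B)^{m\times\ell}$. Both sets have size $2^\ell B^{m\ell}$. An old signature belongs to the new set whenever all entries of its $R$ lie in $[1,B-2]$. The total variation distance is thus at most $2m\ell/B$ per tag.

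*Step 3.* Consider tag $\tau$. Since $u$ is uniform, (7) makes $K$ uniform and independent of $R,J$ and the other key components. We may equivalently draw $R,K,J$ uniformly, set $Z=R+W\operatorname{diag}(K)$, define $u$ by (6), and generate the other signatures afterwards. Now replace this $Z$ by a uniform element of $[0,B)^{m\times\ell}$. This costs at most $m\ell/B$.

*Step 4.* The matrix $W$ now occurs only in $Y=AW$. Replace $Y$ by a uniform matrix, using the leftover hash lemma.

*Step 5.* The matrix $D=[A\mid G-Y]$ is now uniform, and everything else is sampled efficiently from it. By LWE, replace it with $D=SA_0+E$, where $S\in\mathbb Z_q^{d\times\lambda}$.

We claim that, except with probability $q^{-\lambda}$, only $\mu_\tau$ now has a valid signature under tag $\tau$. For this tag, (6) reads

$$D\zeta+U\mu=u,\qquad \zeta=(Z\mathbf 1-W'J,\ K).$$

Any two such vectors $\zeta$ differ by at most $2\ell B$ in each of their $3\ell$ coordinates. Subtracting the equation satisfied by $\sigma_\tau$, we see that a valid signature for $\mu$ forces

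$$U(\mu-\mu_\tau)\in\mathcal I:=\{Sa+e:\ a\in\mathbb Z_q^\lambda,\ e\in[-\beta,\beta]^d\}.$$

By (2), $|\mathcal I|\le q^{\lambda+d/2}$. For $\mu\ne\mu_\tau$, the vector $U(\mu-\mu_\tau)$ is uniform and independent of $S$. A union bound over the $q^{2\lambda}$ messages gives probability at most $q^{3\lambda-d/2}=q^{-\lambda}$, as claimed.

Outside this event, $\Pi_{f^\tau}$ and $\Pi_{f^{\tau+1}}$ compute the same function, so their obfuscations are indistinguishable. We exchange them and undo the five steps. Apart from negligible terms, the cost is at most $4Mm\ell/B\le4/M^2$. Summing over the polynomially many values of $\tau$ proves the lemma. ∎

**Proof of Proposition 2.** For matrices $\bar A\in\mathbb Z_q^{2\lambda\times m}$ and $\bar Y\in\mathbb Z_q^{2\lambda\times\lambda}$, the *commitment* to $\bar K\in\{0,1\}^\lambda$ with randomness $\bar Z\in[0,B]^{m\times\lambda}$ is

$$\bar T=\bar A\bar Z\mathbf 1-\bar Y\bar K.$$

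Each ensemble draws a signing key, together with the following independent data.

- In $\mathcal D_0$, draw $\bar A$ and $\bar W\in\{0,1\}^{m\times\lambda}$ uniformly, and put $\bar Y=\bar A\bar W$. Let $f_0(t,\mu)=F(t)$, where $F$ is a randomly keyed pseudorandom function with $\lambda$-bit outputs.
- In $\mathcal D_1$, draw an LWE instance with $S\in\mathbb Z_q^{\lambda\times\lambda}$ and put
$$[\bar A\mid\bar Y]=\begin{pmatrix}A_0\\SA_0+E\end{pmatrix}+\begin{pmatrix}0&0\\0&\frac q2I_\lambda\end{pmatrix}.$$
Then $[-S\mid I_\lambda]\bar T=\frac q2\bar K+e$ modulo $q$, where $\|e\|_\infty\le(m+\lambda)\lambda^2B\le\beta<q/4$. Let $f_1(t,\mu)$ read $\mu$ as $\mathrm{bits}(\bar T)$ and recover $\bar K$ by rounding.

Put $\tilde\Pi=\mathcal O(\Pi_{f_b})$ in $\mathcal D_b$. In both ensembles, the system of rules consists of $\mathcal R(\bar A,\bar Y)$, the signing system with $\mu$ identified with the signals of $\bar T$, and the rule

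$$\bar K\leftarrow\tilde\Pi(t,\mu,\sigma).\tag{8}$$

This system is computed from $\mathsf{pp}=(\bar A,\bar Y,\mathsf{vk},\tilde\Pi)$ alone. We pad its graph to $\lambda^C$ vertices with isolated zeros, where $C$ is independent of $c$. All vertex values are efficiently computable from $\mathsf{pp}$ and the record $\omega=(t,\bar Z,\bar K,\sigma)$, by the same procedure in both ensembles.

**Counting the coins.** To draw a sample, choose $t$ uniformly, choose $(\bar Z,\bar K)$ as below, and sign $(t,\mathrm{bits}(\bar T))$.

In $\mathcal D_0$, put $\bar K=F(t)$ and $\bar Z=\bar R+\bar W\operatorname{diag}(\bar K)$, with $\bar R$ uniform on $[0,B)^{m\times\lambda}$. The assignment is consistent. Take $t,J,R,\bar R$ as the seeds. By Lemma 6, they generate $\bar T$, then $\sigma$, then $\bar K$ through (8), then $\bar Z$, and hence all words. Their signals are independent fair coins, except for the leading zeros of the entries of $R$ and $\bar R$. Lemma 5 gives a circuit network of entropy

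$$h=\log M+\ell+m(\ell+\lambda)\log B.$$

In $\mathcal D_1$, draw $\bar Z\in[0,B)^{m\times\lambda}$ and $\bar K\in\{0,1\}^\lambda$ uniformly. Rule (8) holds because $f_1$ always recovers $\bar K$. Take $t,J,R,\bar Z,\bar K$ as the seeds. They generate $\bar T$, then $\sigma$, and hence all words. Lemma 5 gives a circuit network of entropy $h+\lambda$.

**Comparing the ensembles.** We may assume $N\le M$. In each ensemble, draw the $N$ tags without replacement, at a cost of at most $N^2/(2M)$. The samples can then be produced by generating one record $\omega_t$ for every tag and selecting $N$ of them. It thus suffices to compare the two laws of $(\mathsf{pp},(\omega_t)_{t<M})$. Starting from $\mathcal D_0$, make the following changes, recomputing the commitments and signatures each time.

1. Replace each $\bar Z_t$ by a uniform element of $[0,B)^{m\times\lambda}$. This costs at most $Mm\lambda/B\le1/M$.
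2. The matrix $\bar W$ now occurs only in $\bar Y$. Replace $[\bar A\mid\bar Y]$ by a uniform matrix using the leftover hash lemma, and then by the matrix of $\mathcal D_1$ using LWE.
3. The signed messages now satisfy $f_1(t,\mu_t)=\bar K_t=F(t)=f_0(t,\mu_t)$. Condition on the commitment key and its secret, on $F$, and on all $\bar Z_t$; these are independent of the signing key. By Lemma 7, replace $f_0$ with $f_1$ at a cost of $4/M$.
4. The function $F$ now occurs only through the values $\bar K_t=F(t)$. By pseudorandomness, replace these by independent uniform strings.

The resulting law is that of $\mathcal D_1$. Up to negligible terms, the total cost is $(N^2+5)/M\le6N^2\lambda^{-c}$. This proves Proposition 2. ∎

**Amplifying the gap.** Suppose an algorithm running in time $n^a$, for an integer $a$, has the guarantee in Theorem 1. We may assume $\epsilon<1$. Set

$$\nu=\lceil2/\delta\rceil,\qquad k=\lceil C/\epsilon\rceil,\qquad n=\nu\lambda^{k+C},\qquad c=(2a+1)(k+C)+1.$$

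For $0\le j\le\nu$, let $P_j$ be the product of $\nu\lambda^k$ independently drawn networks, of which $j\lambda^k$ come from $\mathcal D_1$ and the rest from $\mathcal D_0$. It is a circuit network on $n$ variables with entropy

$$H_j=\nu\lambda^kh+j\lambda^{k+1}.$$

Since $\epsilon(k+C)\ge C$, we have $n^{1-\epsilon}\le\nu\lambda^k$. For $\lambda>2\nu$, the events $|\hat H-H_j|\le n^{1-\epsilon}$ are therefore pairwise disjoint.

Exchange the factors one at a time and apply Proposition 2. The inputs to the algorithm under $P_j$ and $P_0$ are then indistinguishable up to advantage $6\nu\lambda^kn^{2a}\lambda^{-c}+o(1)=o(1)$. Hence each of the $\nu+1$ disjoint events has probability at least $\delta-o(1)$ under $P_0$. As $(\nu+1)\delta>2$, this is a contradiction. ∎

## B Proof of Theorem 3

Let $P$ be one of the networks $P_j$ from Appendix A, and let $x\sim P$ be a held-out sample. In each case we turn a successful hypothesis into an entropy estimate that is accurate with constant probability, which Appendix A rules out. Recall that $-\log P(x)=H(P)$.

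**KL divergence.** Put $\hat H=-\log\psi(x)$ and $r=\psi(x)/P(x)$. Then $\hat H-H(P)=-\log r$ and $\mathbb E r\le1$. Since $(\log r)_+\le r$,

$$\mathbb E(-\log r)_+=\mathrm{KL}(P\|\psi)+\mathbb E(\log r)_+\le n^{1-\epsilon}+1.$$

By Markov's inequality, $-\log r>2n^{1-\epsilon}+2$ with probability at most $1/2$, and $r>4$ with probability at most $1/4$. For large $n$, the error is thus at most $n^{1-\epsilon/2}$ with probability at least $1/4$. This contradicts Theorem 1 with parameters $\epsilon/2$ and $\delta/4$.

**Total variation.** Use the same estimate. Now $\mathbb E\min(1,r)=1-\mathrm{TV}(P,\psi)\ge\gamma$, so $r\ge\gamma/2$ with probability at least $\gamma/2$. Also, $r>4/\gamma$ with probability at most $\gamma/4$. Therefore

$$\Pr\big[\,|\log r|\le\log(4/\gamma)\,\big]\ge\gamma/4,\tag{9}$$

which again contradicts Theorem 1.

**Unnormalized densities.** By Lemma 5, all roots of $P$ have degree at most one. Add a directed path with one new vertex for each vertex of degree at most one, and make each new vertex a parent of the corresponding old vertex. Let the path carry copies of a single fair coin $s$.

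A former root follows its old law when $s=1$ and equals zero when $s=0$. Other old vertices ignore their new parent. Copy, AND and XOR all preserve zero, so the resulting network $P'$ outputs the all-zero string with probability $1/2$, and $(\mathbf 1,x)$ with $x\sim P$ otherwise.

The network $P'$ has in-degree at most two, maximum degree three, and at most $2n$ variables. Its skeleton and samples can be produced from those of $P$. Run the learner on $P'$.

If $\mathrm{TV}(P',Q)\le\frac12-\gamma$, then

$$Q(\mathbf 0)\ge\gamma,\qquad \sum_x\min\{P(x),Q(\mathbf 1,x)\}\ge\gamma.$$

Hence (9) holds for $r=Q(\mathbf 1,x)/P(x)$. The estimate

$$\hat H=\log\frac{\psi(\mathbf 0)}{\psi(\mathbf 1,x)}=H(P)+\log Q(\mathbf 0)-\log r$$

then has error at most $2\log(4/\gamma)$ with probability at least $\gamma/4$, a contradiction. ∎

## C Proof of Theorem 4

**Constructing the reasoner.** Use the parameters of Appendix A. A message is now $\mu=(x,b)$, padded with zeros, where $b$ is one bit. Let $f_0(t,\mu)=f(x)$.

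The algorithm $\mathsf{Compile}$ draws a signing key and puts $\tilde\Pi=\mathcal O(\Pi_{f_0})$. It adds to the signing system an answer word $y$ and the rule $y\leftarrow\tilde\Pi(t,\mu,\sigma)$. It then applies Lemma 5 with seeds $\mu,t,J,R$, where $x$ is the prompt and $b,t,J,R$ are uniform.

The signature is always valid, so the answer is always $f(x)$. The size is bounded by a polynomial independent of $c$. The layout and traces are efficiently computable from $\mathsf{vk}$, $\tilde\Pi$ and the triples $(t,\mu,\sigma)$.

**Learning with the order.** We fit each step separately on the true preceding values, as in the teacher-forcing analyses of Wies et al. (2023) and Kim & Suzuki (2025). Let $n$ be the number of variables, and let $\epsilon,\delta$ be the PAC parameters.

For each non-prompt variable, search for a Boolean function of at most two earlier variables that matches all $N$ traces. If there is none, declare the variable a fair coin. There are at most $16n^2$ candidates per variable.

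A true coin is independent of the earlier variables, so each candidate for it survives with probability $2^{-N}$. For any other variable a correct candidate exists, and a candidate with error above $\epsilon/n$ survives with probability at most $e^{-\epsilon N/n}$. With $N=O((n/\epsilon)\log(n/\delta))$, none of these bad candidates survives, with probability at least $1-\delta$.

Now run the true and learned reasoners on a fresh prompt with the same coins. They first disagree at any given variable with probability at most $\epsilon/n$. The learned randomized predictor therefore has error at most $\epsilon$.

**Simulating without the order.** We may assume $N\le M$. Starting from the real layout and traces, make three changes.

1. Draw the tags $t_1,\dots,t_N$ without replacement, at a cost of at most $N^2/(2M)$.
2. Replace the random bit in trace $i$ by $b_i=f(x^i)\oplus F(t_i)$, where $F$ is a pseudorandom function with one-bit outputs. Its key occurs nowhere else, so the change is indistinguishable.
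3. Define $f_1(t,(x,b))=b\oplus F(t)$. It agrees with $f_0$ on every signed pair. For each unused tag $t$, the two circuits also agree on the message $(0^\lambda,f(0^\lambda)\oplus F(t))$. Condition on the tags and on $F$, apply Lemma 7, and discard the signatures for unused tags. This replaces $f_0$ by $f_1$ at a cost of $4/M$.

The final experiment uses $f$ only through the labels $f(x^i)$. We define $\mathsf{Sim}$ to run this experiment, drawing its own signing key and its own $F$. Up to negligible terms, the total cost is at most $6N^2\lambda^{-c}$. ∎
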